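# A Short Proof of the Continuity of Impartial Trimmed Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single short proof of two results of Cuesta-Albertos and Fraiman. For any trimming level $\alpha\in(0,1)$, every probability measure on a separable Hilbert space has an impartial trimmed mean. Moreover, trimmed means converge in norm under weak convergence of the measures, provided that the limit measure has only one. The original continuity theorem also asserts that the trimming radii converge, and this is false in general. Under the same uniqueness assumption, we show that they converge to the limit radius along every sequence if and only if the distance to the trimmed mean has a unique $(1-\alpha)$-quantile.

*Key words and phrases.* Impartial trimming, functional data, weak convergence, consistency, robustness.

## 1. Introduction

When each observation is a whole curve, a sample is naturally regarded as a set of points in a Hilbert space, and one anomalous curve can move its mean arbitrarily far. Impartial trimming, due to Gordaliza [**13**] and extended to $k$-means in [**10**], avoids this by discarding a fraction $\alpha$ of the mass. The center and the discarded part are chosen together, so as to minimize the mean squared distance from the center to what remains.

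Cuesta-Albertos and Fraiman [**8**] developed this method in $L^2[0,1]$. Their central result is a continuity theorem [**8**, Theorem 3.7]: if $P_n$ converges in distribution to $P$ and $P$ has a unique trimmed mean, then the trimmed means of $P_n$ converge to it in norm. Consistency and robustness follow from it.

The difficulty is that bounded sets are not compact, while the trimmed region moves with the center. The proof in [**8**], based on a technique from [**7**], first establishes existence and then repeats the argument on a Skorohod representation. Both times it must show that passing to a weak limit which is not a norm limit strictly lowers the loss. For this, a pointwise gain is made uniform on sets of large probability, and the remainder is estimated. Two more propositions control the mass on the boundary of the trimming ball.

Related theorems are available for functional trimmed $k$-means [**9**], for trimmed Wasserstein barycenters [**1**] and for trimmed Bregman clustering in finite dimension [**4**]. For untrimmed Fréchet means, Jaffe [**14**] gives a general form of the usual scheme: prove boundedness, take a weak limit, identify it, and upgrade the convergence. We keep this scheme and shorten its steps by means of two observations.

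(a) The trimmed loss is an integral of probabilities of balls. Its limit along moving centers and moving measures therefore comes from the portmanteau theorem. Mass on spheres matters only for countably many radii, which the integral ignores.

(b) If $m_n$ converges weakly to $m$ and $\|m_n-m\|^2\to c$, then $\|y-m_n\|^2\to\|y-m\|^2+c$. The gain is the *same constant* at every $y$, so no trimming can remove it.

Together they give the inequality $I(P)\ge I(P)+(1-\alpha)c$ for the optimal loss $I(P)$. Existence and continuity are both read off from it. No almost sure representation, tightness argument or convergence of trimming functions is needed.

The ingredients are classical. The identity in (b) is the computation behind Opial's lemma [**15**]. The formula in (a) is the layer-cake form of the optimality of balls, for which see [**13**], [**8**, Proposition 3.2] and [**1**, Proposition 3.4]. Up to a constant factor, the loss is the squared distance to a measure of [**6**, **5**]. Our contribution is to combine them into a proof, and we are not aware of a shorter one.

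One assertion of [**8**, Theorem 3.7] cannot be proved as printed. The theorem also claims that the trimming radii converge, and Example 2.4 shows that they need not. We prove this assertion for exactly those $P$ for which it is true. The obstruction is a non-unique quantile, a familiar one on the real line [**12**, **16**].

Section 2 contains the existence and continuity theorems and their statistical consequences. Section 3, which is not needed for them, gives a brief proof of the uniqueness criterion of [**8**]. The longer proofs are in the Appendix. The complete proof of existence and continuity consists of Lemma 2.1, Lemma 4.1 and the argument following the latter. No result of [**8**] is assumed.

Throughout, $E$ is a real separable Hilbert space, $\alpha\in(0,1)$ is fixed and $\beta:=1-\alpha$. Measures are Borel probability measures on $E$, with no moment assumptions, and $P_n\to P$ means convergence in distribution. We write $\overline B(m,r)$ for the closed ball with center $m$ and radius $r$.

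## 2. Definitions and main properties

### 2.1. The population parameter. Existence

A *trim* for $P$ is a Borel function $\tau:E\to[0,1]$ with $\int\tau\,dP\ge\beta$. Let

$$D(m,P):=\inf_{\tau}\int\|y-m\|^2\tau(y)\,dP(y),\qquad I(P):=\inf_{m\in E}D(m,P),$$

where $\tau$ runs over the trims for $P$. A point $m$ is a *trimmed mean* of $P$ if $\int\|y-m\|^2\tau(y)\,dP(y)=I(P)$ for some trim $\tau$.

For a Borel function $g:E\to[0,\infty]$, put

$$J(g,P):=\int_0^\infty\big(\beta-P[g\le r]\big)_+\,2r\,dr .$$

**Lemma 2.1.** *If $g$ is finite, then $J(g,P)=\min_\tau\int g^2\tau\,dP<\infty$, the minimum being taken over the trims for $P$.*

*Proof.* For any trim $\tau$, Fubini's theorem gives

$$\int g^2\tau\,dP=\int_0^\infty\Big(\int_{\{g>r\}}\tau\,dP\Big)2r\,dr,$$

and the inner integral is at least $(\beta-P[g\le r])_+$. Choose $\rho$ with $P[g<\rho]\le\beta\le P[g\le\rho]$. Take $\tau=1$ on $\{g<\rho\}$ and $\tau=0$ on $\{g>\rho\}$, and give $\tau$ a constant value on $\{g=\rho\}$ such that $\int\tau\,dP=\beta$. The inner integral then equals $\beta-P[g\le r]$ for $r<\rho$ and $0$ for $r\ge\rho$. So the lower bound is attained, and it is finite. □

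In particular,

$$D(m,P)=\int_0^\infty\big(\beta-P[\overline B(m,r)]\big)_+\,2r\,dr<\infty, \tag{2.1}$$

and the trimmed means are exactly the minimizers of $D(\cdot,P)$.

**Theorem 2.2.** (Existence) *Every probability measure on $E$ has a trimmed mean.*

This is [**8**, Theorem 3.6]. It is proved in the Appendix, together with the next theorem.

### 2.2. Continuity

The *trimming radius* at $m$ and its upper version are

$$r(m,P):=\inf\{r>0:P[\overline B(m,r)]\ge\beta\},\qquad r^+(m,P):=\inf\{r>0:P[\overline B(m,r)]>\beta\}.$$

Using open balls, as in [**8**], gives the same values. If $P$ has a unique trimmed mean, we denote it by $m_P$ and write $r(P)$ and $r^+(P)$ for the radii at $m_P$. These are the smallest and the largest $\beta$-quantiles of the distance to $m_P$.

**Theorem 2.3.** (Continuity) *Let $P_n\to P$, and let $m_n$ be a trimmed mean of $P_n$ or, more generally, let $D(m_n,P_n)-I(P_n)\to0$.*

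(i) *We have $I(P_n)\to I(P)$, and every subsequence of $\{m_n\}$ has a further subsequence which converges in norm to a trimmed mean of $P$.*

(ii) *If the trimmed mean of $P$ is unique, then $\|m_n-m_P\|\to0$, and the radii $r_n:=r(m_n,P_n)$ satisfy*

$$r(P)\le\liminf r_n\le\limsup r_n\le r^+(P).$$

*In particular, $r_n\to r(P)$ if $r(P)=r^+(P)$.*

Part (i) contains Remark 3.8 and Corollary 3.9 of [**8**]. Part (ii) is Theorem 3.7 there, except that the conclusion $r_n\to r(P)$ is stated in [**8**] without the condition $r(P)=r^+(P)$. The condition cannot be omitted.

**Example 2.4.** Let $\alpha=1/4$, let $e$ be a unit vector and, for $n\ge3$, set

$$P=\tfrac34\delta_0+\tfrac14\delta_e,\qquad P_n=\big(\tfrac34-\tfrac1n\big)\delta_0+\big(\tfrac14+\tfrac1n\big)\delta_e .$$

Then $P_n\to P$. Since $D(m,P)=0$ only for $m=0$, the trimmed mean of $P$ is unique, and $r(P)=0$. However, a ball of $P_n$-measure at least $3/4$ must contain both $0$ and $e$. Hence $r_n\ge1/2$ for every $n$.

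The step which fails in [**8**] is the reuse of the argument for formula (7.3) of that paper. That argument compares balls under one fixed measure, and does not apply when the measure varies with $n$.

**Remark 2.5.** The condition $r(P)=r^+(P)$ holds whenever the support of $P$ is connected. Indeed, if it fails, the open shell $\{y:r(P)<\|y-m_P\|<r^+(P)\}$ is a null set which separates mass $\beta$ from mass $\alpha$.

### 2.3. Estimates. Consistency and robustness

In this subsection $X_1,X_2,\dots$ are independent with distribution $P$. We denote by $P_n$ their empirical measure, by $m_n$ any trimmed mean of $P_n$ and by $r_n$ its trimming radius. The proofs are in the Appendix.

**Theorem 2.6.** (Strong consistency) *If $P$ has a unique trimmed mean, then almost surely*

$$\|m_n-m_P\|\to0,\qquad\liminf r_n=r(P),\qquad\limsup r_n=r^+(P).$$

Empirical measures converge to $P$ almost surely. Thus, for $P$ with a unique trimmed mean, the condition $r(P)=r^+(P)$ is *necessary and sufficient* for the assertions about radii in Theorems 3.7 and 3.10 of [**8**].

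For $x,y\in E^n$, let $d_n(x,y):=\inf\{\epsilon>0:\#\{i:\|x_i-y_i\|\ge\epsilon\}\le n\epsilon\}$. Following [**3**, **8**], call estimates $T_n:E^n\to E$ *resistant* at $(x_1,x_2,\dots)$ if for each $\epsilon>0$ there are $\delta>0$ and $n_0$ such that

$$\|T_n(y)-T_n(x_1,\dots,x_n)\|\le\epsilon\quad\text{whenever } n\ge n_0\text{ and } d_n\big(y,(x_1,\dots,x_n)\big)<\delta .$$

The next corollary recovers Theorems 3.11 and 5.1 of [**8**].

**Corollary 2.7.** *Assume that $P$ has a unique trimmed mean.*

(i) *Any sequence of empirical trimmed means is almost surely resistant at $(X_1,X_2,\dots)$.*

(ii) *If $m_P$ belongs to the support of $P$ and $\hat m_n$ minimizes $D(\cdot,P_n)$ over $\{X_1,\dots,X_n\}$, then $\|\hat m_n-m_P\|\to0$ almost surely.*

## 3. Uniqueness of the trimmed mean

Formula (2.1) reduces uniqueness to a comparison of balls. The following criterion is contained in Theorems 4.3 and 4.4 of [**8**], where it is obtained by cutting and reflecting half-balls. Our proof in the Appendix uses only the one-dimensional case of Anderson's inequality [**2**], which we verify there.

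**Theorem 3.1.** *Let $\{e_i\}$ be an orthonormal basis of $E$, and let $P$ be the distribution of an $E$-valued random element $\sum_i\xi_ie_i$. Assume that the $\xi_i$ are independent and have even densities which are strictly decreasing on $[0,\infty)$. Then*

$$P[\overline B(m,r)]<P[\overline B(0,r)]\quad\text{for all } m\ne0\text{ and } r>0,$$

*and $0$ is the only trimmed mean of $P$.*

## 4. Appendix

The main proof uses two standard facts. The first is that bounded sequences in $E$ have weakly convergent subsequences. The second is the portmanteau theorem [**11**, Theorem 11.1.1]: if $P_n\to P$, then $\limsup P_n[F]\le P[F]$ for closed $F$, and $\liminf P_n[G]\ge P[G]$ for open $G$.

Inequality (4.1) below is a form of the extended continuous mapping theorem (see [**17**, Section 1.11]), but we prove it directly.

**Lemma 4.1.** *Let $P_n\to P$, and let $x_n\in E$ be such that $g_n(y):=\|y-x_n\|$ has a limit $g(y)\in[0,\infty]$ for every $y$. Then, for every $r\ge0$,*

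$$P[g<r]\le\liminf P_n[g_n\le r]\le\limsup P_n[g_n\le r]\le P[g\le r], \tag{4.1}$$

*and $D(x_n,P_n)\to J(g,P)$.*

*Proof.* The functions $l_k:=\inf_{n\ge k}g_n$ are $1$-Lipschitz and increase to $g$. By the portmanteau theorem,

$$\limsup_nP_n[g_n\le r]\le\limsup_n P_n[l_k\le r]\le P[l_k\le r]\downarrow P[g\le r]\qquad(k\to\infty).$$

If $g\equiv\infty$, this proves (4.1), and Fatou's lemma in (2.1) gives $D(x_n,P_n)\to\infty=J(g,P)$.

Otherwise $\{x_n\}$ is bounded. The functions $u_k:=\sup_{n\ge k}g_n$ are then finite and $1$-Lipschitz, and they decrease to $g$. Hence

$$\liminf_nP_n[g_n\le r]\ge\liminf_n P_n[u_k<r]\ge P[u_k<r]\uparrow P[g<r],$$

which completes (4.1). It follows that $(\beta-P_n[g_n\le r])_+\to(\beta-P[g\le r])_+$ for all but countably many $r$. Choose $R$ with $P[g<R]>\beta$. By (4.1), these functions of $r$ vanish on $[R,\infty)$ for all large $n$, so bounded convergence in (2.1) gives the last assertion. □

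### Proof of Theorems 2.2 and 2.3

*Proof.* Let $P_n\to P$ and $D(m_n,P_n)-I(P_n)\to0$. For each $x\in E$, Lemma 4.1 with $x_n=x$ gives $\limsup I(P_n)\le\lim D(x,P_n)=D(x,P)$. Therefore

$$\limsup D(m_n,P_n)\le I(P)<\infty. \tag{4.2}$$

The sequence $\{m_n\}$ is bounded, since a subsequence with $\|m_n\|\to\infty$ would contradict (4.2), by Lemma 4.1 with $g\equiv\infty$.

Every subsequence thus has a further subsequence along which $m_n$ converges weakly to some $m$ and $\|m_n-m\|^2$ converges to some $c\ge0$. Along it, for every $y$,

$$\|y-m_n\|^2=\|y-m\|^2-2\langle y-m,\,m_n-m\rangle+\|m_n-m\|^2\longrightarrow\|y-m\|^2+c .$$

By (4.2) and Lemmas 4.1 and 2.1,

$$I(P)\ \ge\ \lim D(m_n,P_n)\ =\ \min_\tau\int\big(\|y-m\|^2+c\big)\tau(y)\,dP(y)\ \ge\ D(m,P)+\beta c\ \ge\ I(P)+\beta c .$$

Hence $c=0$ and equality holds throughout. That is, along this subsequence $m_n\to m$ in norm, $m$ is a trimmed mean of $P$, and $I(P_n)\to I(P)$. The initial subsequence was arbitrary, so (i) follows. Taking $P_n=P$ and any minimizing sequence for $D(\cdot,P)$ proves Theorem 2.2.

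If the trimmed mean is unique, (i) gives $\|m_n-m_P\|\to0$, so (4.1) holds with $x_n=m_n$ and $g=\|\cdot-m_P\|$. If $0\le r<r(P)$, then $P[g\le r]<\beta$, and so $r_n\ge r$ for large $n$. If $r>r^+(P)$, then $P[g<r]>\beta$, and so $r_n\le r$ for large $n$. This proves (ii). □

**Remark 4.2.** The extension to separable uniformly convex Banach spaces, mentioned in [**8**], needs only one change. Such a space is reflexive, and it has the Radon–Riesz property: weak convergence together with convergence of the norms implies norm convergence. Lemmas 2.1 and 4.1 hold as they stand.

After extracting a weak limit $m$, use a diagonal argument on a countable dense set to make the $1$-Lipschitz functions $\|\cdot-m_n\|$ converge pointwise to some $g$. Weak lower semicontinuity of the norm gives $g\ge\|\cdot-m\|$. For a trim $\tau$ which is optimal for $g$,

$$I(P)\ge\lim D(m_n,P_n)=\int g^2\tau\,dP\ge\int\|y-m\|^2\tau(y)\,dP(y)\ge I(P).$$

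Thus $m$ is a trimmed mean, and $g(y)=\|y-m\|$ for at least one $y$. The Radon–Riesz property, applied to $y-m_n$, gives $m_n\to m$ in norm.

### Proof of Theorem 2.6

*Proof.* Almost surely $P_n\to P$, by Varadarajan's theorem [**11**, Theorem 11.4.1]. Theorem 2.3 then gives $\delta_n:=\|m_n-m_P\|\to0$ and $r(P)\le\liminf r_n\le\limsup r_n\le r^+(P)$. This is all we need when $r(P)=r^+(P)$.

Otherwise, let $s$ be a rational number with $r(P)<s<r^+(P)$, so that $P[\overline B(m_P,s)]=\beta$. Then

$$S_n:=n\big(P_n[\overline B(m_P,s)]-\beta\big)$$

is a centered random walk with bounded, nondegenerate steps. By the law of the iterated logarithm, it is almost surely positive infinitely often and negative infinitely often. By the triangle inequality, $S_n>0$ implies $r_n\le s+\delta_n$, while $S_n<0$ implies $r_n\ge s-\delta_n$. Hence, almost surely, $\liminf r_n\le s\le\limsup r_n$ for all such $s$, and the result follows. □

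### Proof of Corollary 2.7

*Proof.* (i) Fix a realization with $P_n\to P$. If resistance fails there, we can find $\epsilon>0$, integers $n_k\to\infty$ and samples $y^k\in E^{n_k}$ with $d_{n_k}(y^k,(X_1,\dots,X_{n_k}))<1/k$, such that the two estimates differ by more than $\epsilon$.

Let $Q_k$ be the empirical measure of $y^k$. If $f$ is $1$-Lipschitz and $|f|\le1$, then $|\int f\,dQ_k-\int f\,dP_{n_k}|\le3/k$. Such functions determine convergence in distribution [**11**, Theorem 11.3.3], so $Q_k\to P$. By Theorem 2.3 both estimates tend to $m_P$, a contradiction.

(ii) Almost surely, $P_n\to P$ and there are indices $i_n\le n$ with $X_{i_n}\to m_P$. By Lemma 4.1 and Theorem 2.3(i),

$$0\le D(\hat m_n,P_n)-I(P_n)\le D(X_{i_n},P_n)-I(P_n)\longrightarrow D(m_P,P)-I(P)=0 .$$

Theorem 2.3(ii) therefore applies to $\{\hat m_n\}$. □

### Proof of Theorem 3.1

*Proof.* For $t>0$, the density of $\xi_i$ is larger at every point of $[-t,t]$ than at any point outside it. Comparing intervals of equal length, we get

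$$\Pr[\,|\xi_i-a|\le t\,]<\Pr[\,|\xi_i|\le t\,]\qquad\text{for } a\ne0. \tag{4.3}$$

Write $m=\sum_ia_ie_i$, and choose $j$ with $a_j\ne0$. Put $S:=\sum_{i\ne j}\xi_i^2$ and $S':=\sum_{i\ne j}(\xi_i-a_i)^2$. Stochastic order is preserved by independent sums and by increasing limits, so (4.3) shows that $S'$ is stochastically at least as large as $S$.

We also have $\Pr[S<r^2]>0$. Indeed, a far enough tail of the convergent series $S$ is below $r^2/2$ with positive probability. Independently of it, so is the sum of the remaining finitely many terms, because their densities are positive near $0$.

Conditioning on $\xi_j$ for the first inequality below, and on $S$ for the second, we obtain

$$P[\overline B(m,r)]=\Pr[(\xi_j-a_j)^2+S'\le r^2]\le\Pr[(\xi_j-a_j)^2+S\le r^2]<\Pr[\xi_j^2+S\le r^2]=P[\overline B(0,r)].$$

Finally, $P[\{0\}]=0$, so $P[\overline B(0,r)]<\beta$ for small $r$. Formula (2.1) then gives $D(m,P)>D(0,P)$. □
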